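# A common elementary proof of the Chernoff-Savage and Hodges-Lehmann bounds for Wilks' test of multivariate independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hallin and Paindaveine (2008) showed that the normal-score rank test of independence between two elliptical random vectors is never less Pitman-efficient than Wilks' test, and found the smallest possible efficiency of its Wilcoxon counterpart. We derive both results, in all dimensions and with all cases of equality, from a single lemma. Its proof consists of two integrations and the inequality $x/y+y/x\ge 2$. Neither preliminary bounds for the individual marginals nor the calculus of variations is needed.

## 1. Introduction

### 1.1. Tests of multivariate independence

Ranks have served to test independence between two real variables for more than a century. For random vectors, the benchmark is the Gaussian likelihood ratio test of Wilks [16]. Puri and Sen [12] built competitors from componentwise ranks, and Gieser and Randles [5] achieved affine invariance with multivariate signs. Taskinen, Kankainen and Oja [14] then combined signs with ranks of standardized distances, allowing general scores. They also computed the asymptotic relative efficiencies (AREs) of their tests with respect to Wilks' under elliptical marginals. Our subject is how small these AREs can be.

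### 1.2. Chernoff-Savage and Hodges-Lehmann bounds, and their proofs

In univariate location models, the ARE with respect to Student's test is at least .864 for Wilcoxon scores (Hodges and Lehmann [9]) and at least one for normal, or van der Waerden, scores (Chernoff and Savage [1]). Hallin and Paindaveine [7] established the analogues for multivariate independence, which are Propositions 1 and 2 below. Deb, Bhattacharya and Sen [3] and Shi, Drton, Hallin and Han [13] have since carried such bounds over to ranks based on measure transportation.

Each ARE is a multiple of $(D_pC_q+D_qC_p)^2$, where $C_k$ and $D_k$ are functionals of the $k$-dimensional marginal. The proofs in [7] split this square into two terms, import a sharp lower bound for $C_kD_k$, and settle equality by a scale computation. The imported bounds have two different proofs. For normal scores, the simplest we know is that of Paindaveine [11], which extends an idea of Gastwirth and Wolff [4]. For Wilcoxon scores, the bound and its Bessel-type minimizer come from a constrained variational problem, solved by Hallin and Tribel [8] for $k=1$ and by Hallin and Paindaveine [6] in general.

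We replace all this with one observation. For either score, and up to a constant factor,
$$C_k=\int x\,d\pi(x),\qquad D_k=\int x^{-1}\,d\pi(x)$$
for a positive measure $\pi$ *whose total mass does not depend on the underlying density*. Thus $D_pC_q+D_qC_p$ is an integral of $x/y+y/x$, and the bound and its cases of equality can be read off together.

For normal scores, the two integrations behind this representation are those underlying [4] and [11]. Transporting a density to the extremal one and then applying a pointwise inequality is also a familiar route to sharp constants; see Cordero-Erausquin, Nazaret and Villani [2]. What we believe to be new is the direct pairing of the two marginals, and the weighting that makes the same computation cover Wilcoxon scores.

### 1.3. Outline of the paper

Section 2 recalls the tests and their AREs. Section 3 contains the lemma and the Chernoff-Savage bound. Section 4 deduces the Hodges-Lehmann bound, and Section 5 compares the argument with the earlier ones. We take for granted only the ARE formulas of [14], which are also the starting point of [7], and textbook facts on Bessel functions.

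## 2. Rank-based tests and their efficiencies

### 2.1. Elliptical marginals

All tests below are invariant under separate affine transformations of the two vectors, so we may take the marginals to be spherical and centered. Such a distribution on $\mathbb R^k$ has density proportional to $f(\|\mathbf x\|)$. Proportional *radial functions* $f$ are identified, and in computations we normalize by $\int_0^\infty r^{k-1}f(r)\,dr=1$. The radius $R$ then has distribution function $F$ with $F'(r)=r^{k-1}f(r)$. For the Gaussian radial function $\phi(r):=e^{-r^2/2}$, we write $\tilde\Phi_k$ for $F$.

We use two score functions in dimension $k$: the van der Waerden score $K_k=\tilde\Phi_k^{-1}$ and the Wilcoxon score $K_k(u)=u$. Both are smooth and square-integrable on $(0,1)$, with $K_k(0+)=0$ and $K_k'>0$. Given the score, and with $\varphi_f:=-f'/f$, put
$$C_k(f):=\mathrm E\big[K_k(F(R))\,\varphi_f(R)\big],\qquad D_k(f):=\mathrm E\big[K_k(F(R))\,R\big].$$

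We call $f$ *regular* if

- $f$ is locally absolutely continuous on $(0,\infty)$;
- for some $b\in(0,\infty]$, $f>0$ a.e. on $(0,b)$ and $f=0$ on $[b,\infty)$;
- $\mathrm E[R^2]<\infty$, and the expectation defining $C_k(f)$ converges absolutely.

Absolute continuity and convergence of $C_k(f)$ are implicit in the ARE formulas below. Convergence is automatic when the Fisher information $\mathrm E[\varphi_f^2(R)]$ is finite. The radial functions of [7] have $b=\infty$. We allow finite $b$ to include the Wilcoxon minimizers, which have bounded support.

### 2.2. The tests and their AREs

Consider $n$ independent copies of a pair $(\mathbf X_1,\mathbf X_2)$ in $\mathbb R^p\times\mathbb R^q$. Wilks' test $\phi_{\mathcal N}$ uses the statistic $-n\log(|\mathbf S|/(|\mathbf S_{11}||\mathbf S_{22}|))$, where $\mathbf S$ is the sample covariance matrix, with diagonal blocks $\mathbf S_{11}$ and $\mathbf S_{22}$.

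For the tests of [14], each block $j=1,2$ is first standardized by affine-equivariant root-$n$ consistent estimators of location and shape. Let $\mathbf U_{ji}$ be the direction of its $i$th standardized observation, and $R_{ji}$ the rank of that observation's length. The statistic is
$$\frac{pq}{n\int_0^1K_p^2\int_0^1K_q^2}\,\Big\|\sum_{i=1}^nK_p\Big(\frac{R_{1i}}{n+1}\Big)K_q\Big(\frac{R_{2i}}{n+1}\Big)\mathbf U_{1i}\mathbf U_{2i}^\top\Big\|^2,$$
with the Frobenius norm. Our two scores give the tests $\phi_{vdW}$ and $\phi_W$. All three tests use $\chi^2_{pq}$ critical values.

Efficiencies are computed under local alternatives of the Konijn [10] type,
$$\mathbf X_1=(1-\delta_n)\mathbf Y_1+\delta_n\mathbf M\mathbf Y_2,\qquad \mathbf X_2=\delta_n\mathbf M^\top\mathbf Y_1+(1-\delta_n)\mathbf Y_2 .$$
Here $\delta_n=\delta/\sqrt n$, the $p\times q$ matrix $\mathbf M$ is fixed, and $\mathbf Y_1,\mathbf Y_2$ are independent and spherical, with radial functions $f,g$ and radial distribution functions $F,G$. Writing
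$$\Delta(f,g):=D_p(f)C_q(g)+D_q(g)C_p(f),$$
the results of [14] give
$$\mathrm{ARE}^{p,f}_{q,g}(\phi_{vdW}/\phi_{\mathcal N})=\frac{\Delta(f,g)^2}{4p^2q^2},\qquad \mathrm{ARE}^{p,f}_{q,g}(\phi_{W}/\phi_{\mathcal N})=\frac{9\,\Delta(f,g)^2}{4pq},\tag{2.1}$$
each $\Delta$ being computed with the corresponding scores. As in [7], these expressions are the quantities to be minimized.

## 3. The Chernoff-Savage bound

The following result is Proposition 1 of [7]. It shows that Wilks' test is not Pitman-admissible.

**Proposition 1.** *Let $p,q\ge1$, and let $f,g$ be regular. Then*
$$\mathrm{ARE}^{p,f}_{q,g}(\phi_{vdW}/\phi_{\mathcal N})\ge1,$$
*with equality if and only if $f=g=\phi(\sigma\,\cdot)$ for some $\sigma>0$.*

The proof rests on a lemma that applies to either score. The distribution function $H_k$ in its statement turns out to be the least favorable one.

**Lemma 1.** *Fix $\kappa>0$. For $k\in\{p,q\}$, let $H_k$ be a distribution function mapping an interval $(0,c_k)$, $c_k\le\infty$, smoothly onto $(0,1)$, with $H_k'>0$ there. Suppose that $L_k:=K_k\circ H_k$ satisfies*
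$$-(L_k'H_k')'=\Big(\kappa-\frac{k-1}{z^2}\Big)L_kH_k'\quad(0<z<c_k),\qquad (L_k'H_k')(c_k-)=0,\tag{3.1}$$
*and put*
$$m_k:=\int_0^{c_k}\Big(L_k'(z)+(k-1)\frac{L_k(z)}z\Big)H_k'(z)\,dz.$$
*Then $\kappa\,\Delta(f,g)\ge2m_pm_q$ for all regular $f,g$. Equality holds if and only if $F=H_p(\sigma\,\cdot)$ and $G=H_q(\sigma\,\cdot)$ for some $\sigma>0$.*

*Proof.* Consider one marginal and drop the index $k$. The map $\tau:=H^{-1}\circ F$ is an increasing $C^1$ bijection from $(0,b)$ to $(0,c)$, with $\tau'>0$ a.e. The variable $Z:=\tau(R)$ has distribution function $H$, and $K(F(R))=L(Z)$.

We first compute $C$. The function $w(r):=r^{k-1}L(\tau(r))$ increases from $w(0+)=0$, and $\int_0^bw|f'|<\infty$ by regularity. Hence $f'$ is integrable near $b$, and $f(b-)$ exists. This limit is zero, by continuity if $b<\infty$ and by integrability otherwise. Fubini's theorem gives
$$C(f)=-\int_0^b f'(r)\int_0^rw'(s)\,ds\,dr=\int_0^bw'(s)f(s)\,ds,$$
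that is,
$$C(f)=\mathrm E\Big[L'(Z)\,\tau'(R)+(k-1)\frac{L(Z)}Z\,\frac{\tau(R)}R\Big].\tag{3.2}$$

To compute $D$, integrate (3.1) from $\tau(r)$ to $c$:
$$\kappa\,\mathrm E\big[L(Z)I_{[R>r]}\big]=L'(\tau(r))H'(\tau(r))+(k-1)\,\mathrm E\Big[\frac{L(Z)}{Z^2}I_{[R>r]}\Big].$$
All terms are nonnegative, and $H'(\tau(r))=F'(r)/\tau'(r)$ a.e. Integrating over $r\in(0,b)$ therefore yields
$$\kappa D(f)=\mathrm E\Big[L'(Z)\,\frac1{\tau'(R)}+(k-1)\frac{L(Z)}Z\,\frac R{\tau(R)}\Big].\tag{3.3}$$

Formulas (3.2) and (3.3) say that $C(f)=\int x\,d\pi_f$ and $\kappa D(f)=\int x^{-1}d\pi_f$, where $\pi_f$ is the measure on $(0,\infty)$ given by
$$\pi_f(A):=\mathrm E\Big[L'(Z)\,I_{[\tau'(R)\in A]}+(k-1)\frac{L(Z)}Z\,I_{[\tau(R)/R\in A]}\Big].$$
Its total mass is $m>0$, whatever $f$ is. Applying this to both marginals, we obtain
$$\kappa\,\Delta(f,g)=\iint\Big(\frac xy+\frac yx\Big)\,d\pi_f(x)\,d\pi_g(y)\ \ge\ 2m_pm_q.\tag{3.4}$$

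Equality means that $\pi_f\otimes\pi_g$ is carried by the diagonal, that is, that both measures are concentrated at one and the same point $\sigma$. If $\pi_f$ is concentrated at $\sigma$, then $\tau'=\sigma$ a.e. because $L'>0$, so $\tau(r)=\sigma r$. The converse is clear. Finally, $\tau(r)=\sigma r$ says that $F=H_p(\sigma\,\cdot)$, and the same reasoning applies to $g$. □

*Proof of Proposition 1.* Take $H_k=\tilde\Phi_k$. Then $L_k(z)=z$, so $m_k=k$. Since $H_k'(z)$ is proportional to $z^{k-1}e^{-z^2/2}$, condition (3.1) holds with $\kappa=1$. Lemma 1 gives $\Delta(f,g)\ge2pq$, with the stated cases of equality, and (2.1) completes the proof. □

## 4. The Hodges-Lehmann bound

For Wilcoxon scores, $L_k=H_k$. With $\kappa=2$, and after division by $2H_k'$, condition (3.1) becomes
$$H_k''+\Big(1-\frac{k-1}{2z^2}\Big)H_k=0,\qquad H_k'(c_k-)=0.\tag{4.1}$$
The differential equation is Bessel's, in normal form. It is solved by
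$$y_k(z):=\sqrt z\,J_\nu(z),\qquad \nu:=\tfrac12\sqrt{2k-1},$$
where $J_\nu$ is the Bessel function of the first kind. The function $y_k$ has a positive zero, and it equals $z^{\nu+1/2}$ times an entire function that is positive at the origin (Watson [15]). As $\nu\ge1/2$, near the origin $y_k(z)=O(z)$ and $y_k'$ is positive and bounded. By Rolle's theorem, $y_k'$ has a smallest positive zero, which we take as $c_k$. Thus
$$H_k(r):=\frac{y_k(\min(r,c_k))}{y_k(c_k)},\qquad r>0,$$
satisfies the assumptions of Lemma 1. Let $h_k(r):=r^{1-k}H_k'(r)$ be its radial function.

The next result contains Proposition 2 of [7].

**Proposition 2.** *Let $p,q\ge1$. Over regular $f,g$,*
$$\inf_{f,g}\mathrm{ARE}^{p,f}_{q,g}(\phi_W/\phi_{\mathcal N})=\frac{9\,(2c_p^2+p-1)^2\,(2c_q^2+q-1)^2}{2^{10}\,pq\,c_p^2c_q^2}.\tag{4.2}$$
*The minimizers are exactly the pairs $(h_p(\sigma\,\cdot),h_q(\sigma\,\cdot))$, $\sigma>0$. The infimum is unchanged if $f$ and $g$ are required to be everywhere positive, with finite Fisher information.*

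*Proof.* Drop the index $k$. The function $h$ is regular. Indeed, it is locally absolutely continuous because $H'(c)=0$, and
$$r^{k-1}Hh'=HH''-(k-1)HH'/r$$
is bounded on $(0,c)$, by (4.1) and the behavior of $H$ at the origin.

For $f=h$, the map $\tau$ is the identity, so (3.3) reads $2D(h)=m$. Adding this to the definition of $m$ and using (4.1), we get
$$2m=\int_0^c\Big[H'^2+\Big(2z+\frac{k-1}z\Big)HH'\Big]dz=\Big[HH'+\Big(z+\frac{k-1}{2z}\Big)H^2\Big]_0^c=c+\frac{k-1}{2c}.$$
By Lemma 1 and (2.1), the ARE is at least $9m_p^2m_q^2/(4pq)$, which is the right-hand side of (4.2). Equality holds exactly at the stated pairs.

For the last assertion, take $f_\varepsilon(r)$ proportional to $h(r+\varepsilon)+\varepsilon\phi(r)$. This function is positive. Its Fisher information is finite, since $\varphi_{f_\varepsilon}(r)$ is bounded on $(0,c)$ and equals $r$ beyond $c$. As $\varepsilon\downarrow0$, $F_\varepsilon'\to H'$ pointwise. Moreover $r^{k-1}h(r+\varepsilon)\le H'(r+\varepsilon)$, so $F'_\varepsilon(r)\le Ae^{-r}$ and $F_\varepsilon(r)\le Ar$ for some constant $A$ and all small $\varepsilon$. By (3.2) and dominated convergence,
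$$C(f_\varepsilon)=\int_0^\infty\Big(F_\varepsilon'+(k-1)\frac{F_\varepsilon}r\Big)F_\varepsilon'\,dr\to C(h),\qquad D(f_\varepsilon)=\int_0^\infty rF_\varepsilon F_\varepsilon'\,dr\to D(h).$$
Approximating both marginals in this way completes the proof. □

For example, $H_1(r)=\sin r$ on $(0,\pi/2)$ and $m_1=\pi/4$. For $p=q=1$ the bound is therefore $9\pi^4/1024\approx.856$.

## 5. Final comments

Both lower bounds come from the single inequality in (3.4). For normal scores, that line does the work of the marginal inequality of [11], of the decomposition in [7], and of their separate discussions of equality. For Wilcoxon scores, it also replaces the variational problem of [6]. What remains specific to that case is to recognize Bessel's equation and integrate one exact derivative.

The two marginal bounds on which [7] relies are now consequences. Taking $p=q=k$ and $f=g$ in Lemma 1 gives $C_kD_k\ge m_k^2/\kappa$. This equals $k^2$ for normal scores and $(2c_k^2+k-1)^2/(32c_k^2)$ for Wilcoxon scores.

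The proof also measures the excess over the bounds. Let $\Lambda_f$ and $\Lambda_g$ be independent, with distributions $\pi_f/m_p$ and $\pi_g/m_q$. By (3.4), each ARE equals its lower bound multiplied by
$$\big(\mathrm E\cosh(\log\Lambda_f-\log\Lambda_g)\big)^2 .$$
The factor exceeds one as soon as a marginal departs from the least favorable shape, which makes its $\Lambda$ nonconstant, or the two scales differ.
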